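# The Expansion Threshold for Randomized Multi-Pulse Time-of-Flight Mass Spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-of-flight mass spectrometer that fires overlapping pulses records the convolution of a sparse mass spectrum with the pulse pattern. Moore, Massimino, and Davenport studied patterns in which each of $m$ time slots holds a pulse independently with probability $p$. For a spectrum with $n$ bins, they required $m=\Omega(k^3\log(n/k))$ to make the sensing matrix a $(k,\epsilon)$ *bipartite expander*. We show that for fixed $\epsilon<1/2$, $p=\epsilon/k$, and $k\to\infty$, a length of $(1+o(1))k^2/\epsilon^2$ suffices with high probability, whatever the value of $n$. If $n\ge k^2/\epsilon$ and the expected number of pulses diverges, this order is optimal, and so is the leading constant as $\epsilon\to0$. In the same setting, but assuming only $n\ge k\log^2k$, the required length is $\min\{k^2,n\}$ up to a factor $O_\epsilon(\log^2 n)$. For long spectra and small $\epsilon$, random pulsing takes asymptotically four times as long as the best designed pattern with more than one pulse.

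## I. INTRODUCTION

Time-of-flight mass spectrometry (TOFMS) identifies the ions in a sample by accelerating them with an electric pulse and timing their arrival at a detector. One pulse gives a noisy picture of the mass spectrum, so many pulses are needed. A conventional instrument waits for the slowest ion before it fires again. When only $k$ of the $n$ possible arrival times are occupied, most of this wait is wasted.

Several designs therefore let the responses to different pulses overlap, using either structured [1] or random [2] firing times. Moore, Massimino, and Davenport [3] analyzed a model in which each of $m$ time slots holds a pulse independently with probability $p$. Their main theorem states that the sensing matrix is a $(k,\epsilon)$ expander with high probability if $kp$ stays below $2\epsilon$ by a constant factor and $m=\Omega(k^3\log(n/k))$. Expansion in turn gives guarantees for sparse recovery [4].

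Their argument bounds the overlap of each pair of columns separately. Pairwise estimates of this kind give the $\ell_2$ restricted isometry property for random Toeplitz matrices at length $O(k^2\log n)$ [5]. A careful pairwise estimate also gives expansion at length $k^2$ times a logarithm (see Section V). Nearly linear lengths are known for the $\ell_2$ property of subgaussian convolutions [6], but those results do not give expansion. Among designed matrices, small pairwise overlaps are a standard source of expansion [7]. In particular, Golomb rulers [8] give expanding convolutions of length about $k^2/(4\epsilon^2)$. We know of no earlier bound for random pulsing that is free of logarithms.

Here we locate the threshold for random pulsing. Fix $\epsilon<1/2$ and $\beta\in(0,1)$, put $p=2\beta\epsilon/k$, and let $k\to\infty$. We prove that the length
$$(1+o(1))\,\frac{k^2}{4\beta(1-\beta)\epsilon^2}$$
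suffices for every $n$. When $n\ge k/p$ and $mp\to\infty$, it is necessary up to a constant factor, and that factor tends to $1$ as $\epsilon\to0$. Two kinds of collision determine the threshold. Some occur by chance. Others are forced when the spectrum imitates a piece of the pulse pattern, because $u+v=v+u$; commutativity is also the familiar obstacle to expansion in abelian Cayley graphs [9]. Our main task is to show that, to leading order, there is no third kind.

The proof passes from an arbitrary support to a small random sample of it. Sampling of this sort is used for random Cayley graphs by Mrazović [10] and in [11]–[13]. There the edge count is linear in the random set. Our collision count is quadratic, and its maximum exceeds its mean at leading order, so we must also identify the excess.

## II. A MATHEMATICAL MODEL OF RANDOM PULSING

We use the model of [3]. A spectrum $x\in\mathbb R_+^n$ and a firing sequence $a\in\{0,1\}^m$ produce the noiseless response $Ax=a*x$, where $A$ is a binary Toeplitz matrix of size $(m+n-1)\times n$. Unless stated otherwise, the $a_u$ are independent Bernoulli($p$) variables. Write
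$$[n]=\{1,\dots,n\},\qquad D=\{u\in[m]:a_u=1\},\qquad d=|D|.$$

View $A$ as a bipartite graph between columns and rows. A set of columns $S\subseteq[n]$ has $|D+S|$ neighbors. We say that $A$ is an expander, and write $A\in\mathcal E(k,\epsilon)$, if $|D+S|\ge(1-\epsilon)d|S|$ whenever $|S|\le k$. Define the *loss* and the *defect* by
$$\Lambda(U,S)=|U||S|-|U+S|,\qquad \epsilon_k(A)=\max_{S\subseteq[n],\ 1\le|S|\le k}\frac{\Lambda(D,S)}{d|S|},$$
with $\epsilon_k(A)=0$ if $d=0$. Then $A\in\mathcal E(k,\epsilon)$ exactly when $\epsilon_k(A)\le\epsilon$. The defect is nondecreasing in $n$. The loss is nonnegative, and it is superadditive over disjoint sets $U$.

Two bounds hold for every pattern. First, let $r(z)=|D\cap(D+z)|$. Inclusion–exclusion gives, as in [3],
$$\Lambda(D,S)\le Q(S):=\sum_{s,s'\in S,\ s<s'}r(s'-s).\tag{1}$$
Second, some interval of $n$ integers contains at least $d/\lceil m/n\rceil$ pulses. Let $W$ consist of $\ell\le k$ of them, and let $S\subseteq[n]$ be a translate of $W$. Since $|W+W|\le\binom{\ell+1}2$, we have $\Lambda(D,S)\ge\binom\ell2$. Thus, for $d\ge1$,
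$$\epsilon_k(A)\ge\min\left\{\frac{k}{2d},\ \frac1{2\lceil m/n\rceil}\right\}-\frac1{2d}.\tag{2}$$

Throughout, $L=\log m$ is the natural logarithm, and "with high probability" means with probability tending to $1$. When a proof separates parameter ranges, we pass to subsequences.

We use standard concentration inequalities from [14], including the following Poisson form of Bernstein's inequality. If $\mathbb E(1+\theta)^X\le e^{\theta\mu}$ for all $\theta\ge0$, then
$$\mathbb P\big(X\ge\mu+\sqrt{2\mu\tau}+\tau\big)\le e^{-\tau}\qquad(\tau>0).\tag{3}$$
This applies to a sum of independent Bernoulli variables with mean at most $\mu$.

## III. EXPANSION OF THE SENSING MATRIX

The defect is governed by the sum of two terms, one that penalizes frequent pulsing and one that penalizes rare pulsing. Put
$$\lambda=mp^2,\qquad \kappa=\min\{1,np/k\},\qquad \rho=\kappa\lfloor1/\kappa\rfloor,$$
and
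$$\epsilon_0=\frac{k(\lambda+\kappa)}{2mp}=\frac{kp}2+\min\left\{\frac k{2mp},\frac n{2m}\right\}.$$
We always have $1/2<\rho\le1$. Moreover, $\rho=1$ if $np\ge k$, and $\rho\to1$ if $np=o(k)$. In these two cases the following theorem is an asymptotic formula as $\epsilon_0\to0$. Its last hypothesis is automatic when $np\ge k$.

**Theorem 1.** *Let $k\to\infty$, with $m$, $p$, and $n\ge k$ depending on $k$. Suppose that $\epsilon_0\le1$, that $\log(1/p)=k^{o(1)}$, and that $\lambda+\kappa\ge k^{-1/20}$. Then, with high probability,*
$$\big(\rho-7\epsilon_0-o(1)\big)\,\epsilon_0\ \le\ \epsilon_k(A)\ \le\ \big(1+o(1)\big)\,\epsilon_0 .$$

*Proof.* The hypotheses give $p\le2/k$ and $mp\ge k^{19/20}/2$. Hence $m\ge k$ for large $k$, and $d=(1+o(1))mp$ with high probability. By (1), the upper bound will follow from
$$\frac{2Q(S)}{|S|}\le(1+o(1))\,k(\lambda+\kappa)\qquad\text{for all }S\subseteq[n],\ 1\le|S|\le k.\tag{4}$$
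Steps 1–4 prove (4), and Step 5 proves the lower bound.

In proving (4) we may assume $n\le km\le m^2$. Indeed, $r(z)=0$ for $|z|\ge m$. Shrinking to $m$ every gap of $S$ that exceeds $m$, and then translating, preserves $Q(S)$ and places $S$ in $[km]$. Also, $\kappa=1$ for every $n\ge km$.

*Step 1: Pairwise estimates.* Let $\mathcal P$ be the family of all sets $D-c$ and $c-D$, indexed by the choice of form and by $c\in\mathbb Z$. Define
$$\omega(S)=\max_{P\in\mathcal P}|S\cap P|,\qquad R=\lambda+4\sqrt{\lambda L}+7L .$$
We claim that, with probability at least $1-5m^{-2}$,
$$|P\cap P'|\le R\quad\text{for all }P,P'\in\mathcal P\text{ with different indices},\tag{5}$$
$$\omega(S)\le\kappa k+\sqrt{6kL}+3L\quad\text{for all }S\subseteq[n],\ |S|\le k.\tag{6}$$

Each intersection in (5) has size $r(z)$ with $z\neq0$, or size $|D\cap(z-D)|$. For $1\le z<m$, the pairs $\{u,u+z\}$ form disjoint paths and so split into two matchings, as in [3], [5]. Thus $r(z)$ is a sum of two binomial variables whose means total at most $\lambda$. For $2\le z\le2m$, we have $|D\cap(z-D)|\le1+2X$ with $X$ binomial of mean at most $\lambda/2$.

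Apply (3) with $\tau=3L$ to these variables, and to the $m$ counts $|D\cap[j,j+n-1]|$ with $j\in[m]$. A union bound gives (5). It also gives $\omega(S)\le\min\{k,\,np+\sqrt{6npL}+3L\}$, which implies (6).

By (5), $r(z)\le R$ for $z\ne0$. If $\lambda>L^2$, then $R=(1+o(1))\lambda$, and (4) follows at once. We therefore assume $\lambda\le L^2$ until Step 5. Then $R\le12L^2$. Moreover $m\le L^2p^{-2}$, so $L=k^{o(1)}$.

*Step 2: Chance collisions on a small set.* Let $t=\lfloor k^{1/9}\rfloor$. Call $T\subseteq[n]$ *generic* if $|T|=t$ and different multisets of four elements of $T$ have different sums. In particular, a nonzero integer has at most one representation as a difference of elements of $T$.

For generic $T$, let $G$ be the graph on $[m]$ in which distinct $u,v$ are adjacent when $u-v\in T-T$. It has maximum degree at most $t^2$ and at most $m\binom t2$ edges. The induced graph $G[D]$ has exactly $Q(T)$ edges. Let $Y$ be the number of its two-vertex components, and let $U$ be the union of its larger components.

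The variable $\binom Yj$ is at most the number of $j$-edge matchings in $G[D]$. Hence $\mathbb E\binom Yj\le\mu^j/j!$ with $\mu=\lambda\binom t2$, and $\mathbb E(1+\theta)^Y\le e^{\theta\mu}$. This is the usual estimate for disjoint families [15]. By (3), except with probability $m^{-3t}$,
$$Y\le\lambda\binom t2+O(L^{3/2}t^{3/2}).\tag{7}$$

A connected set of $i$ vertices of $G$ is traced by a walk of $2(i-1)$ steps around a spanning tree. There are therefore at most $mt^{4(i-1)}$ such sets. For large $k$ and all $i\ge3$,
$$mt^{4(i-1)}p^i=\lambda t^4(pt^4)^{i-2}\le L^2k^{4/9}\big(2k^{-5/9}\big)^{i-2}\le k^{-i/30}.$$
If $|U|=j$, then $D$ contains disjoint connected sets, each of size at least three, whose sizes sum to $j$. There are at most $2^j$ lists of sizes, and disjoint sets lie in $D$ independently. So $\mathbb P(|U|=j)\le2^jk^{-j/30}\le e^{-2j}$. It follows that, except with probability $m^{-3t}$,
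$$|U|\le3tL.\tag{8}$$

There are at most $n^t\le m^{2t}$ generic sets. With high probability, then, (7) and (8) hold for all of them. For Steps 3 and 4, fix a pattern $D$ satisfying (5)–(8).

*Step 3: Forced collisions on a small set.* We next bound the number of edges inside $U$. Call each set $D\cap(c+T)$ or $D\cap(c-T)$ a *block*. The blocks are indexed like $\mathcal P$, and their sizes are the numbers $|T\cap P|$. A block is *heavy* if it has more than $h=L\sqrt{tR}$ elements. An edge is heavy if both its ends lie in one heavy block, and *light* otherwise.

Let $t_1,\dots,t_J$ be the sizes of the heavy blocks. By (5) and inclusion–exclusion inside $T$, any $J'$ of these sizes sum to at most $t+\binom{J'}2R$. Suppose that $J>2t/h$, and take $J'=\lfloor2t/h\rfloor+1$. A heavy block exists, so $h<t$ and $\binom{J'}2\le3t^2/h^2$. We obtain $2t<t+3t/L^2$, which is false for large $m$. Hence $J\le2t/h$ and $\sum_it_i\le(1+2L^{-2})t$. The number of heavy edges is at most
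$$\sum_{i=1}^J\binom{t_i}2\le\Big(\frac12+L^{-2}\Big)\,t\,\omega(T).\tag{9}$$

For light edges we count paths of length two, in the manner of Kővári, Sós, and Turán [16]. Suppose that $U$ has $j\ge1$ vertices and spans $f$ light edges. By convexity, there are at least $4f^2/j-2f$ ordered light paths $(u,v,w)$ in $U$ with $u\ne w$. For such a path write
$$u-v=s_1-s_2,\qquad v-w=s_3-s_4,\qquad s_1,\dots,s_4\in T.$$
There are three possibilities.

- If $s_2=s_3$, then $u,v,w\in(v-s_2)+T$. This block is determined by $(u,v)$, and it is not heavy because $uv$ is light. There are at most $2fh$ such paths.
- If $s_1=s_4$, then $u,v,w\in(v+s_1)-T$. Again there are at most $2fh$ paths.
- Otherwise $\{s_1,s_3\}$ and $\{s_2,s_4\}$ are disjoint. Since $T$ is generic, both multisets are determined by $u-w=s_1+s_3-s_2-s_4$. Each pair $(u,w)$ then allows at most four choices of $v$, giving at most $4j^2$ paths.

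Thus $4f^2/j-2f\le4fh+4j^2$, and so $f\le j^{3/2}+(h+1)j$. By (8), $f=O(L^3t^{3/2})$. Adding (7) and (9), we find that every generic $T$ satisfies
$$Q(T)\le\lambda\binom t2+\Big(\frac12+L^{-2}\Big)\,t\,\omega(T)+O(L^3t^{3/2}).\tag{10}$$

*Step 4: Arbitrary sets.* Let $S\subseteq[n]$ have size $\ell$, where $1\le\ell\le k$. Draw $s_1,\dots,s_t$ independently and uniformly from $S$. Two different multisets of four indices give equal sums with probability at most $1/\ell$, since some variable has a nonzero coefficient in the resulting equation. So, except with probability at most $t^8/\ell$, the samples are distinct and form a generic set.

Let $X=\sum_{i<j}r(s_i-s_j)\mathbf 1\{s_i\ne s_j\}$. Then
$$\mathbb EX=\binom t2\frac{2Q(S)}{\ell^2},\qquad X\le R\binom t2 .$$
At most $2(m+n)\le m^3$ members of $\mathcal P$ meet $[n]$. For each of them, $|\{i:s_i\in P\}|$ is binomial with $t$ trials and mean at most $t\omega(S)/\ell$. By Hoeffding's lemma, the maximum of $M$ centered binomials with $t$ trials has expectation at most $\sqrt{(t/2)\log M}$. Hence
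$$\mathbb E\max_{P\in\mathcal P}|\{i:s_i\in P\}|\le\frac{t\,\omega(S)}\ell+\sqrt{2tL}.$$

Bound $X$ by (10) when the sample is generic, and by $R\binom t2$ otherwise. Taking expectations and multiplying by $\ell/\binom t2$ gives
$$\frac{2Q(S)}\ell\le\lambda\ell+(1+o(1))\,\omega(S)+O\big(L^3\ell t^{-1/2}\big)+Rt^8 .$$
By (6), the right side is at most $\lambda k+(1+o(1))\kappa k+k^{17/18+o(1)}$, uniformly in $S$. Since $k(\lambda+\kappa)\ge k^{19/20}$ and $17/18<19/20$, this proves (4).

*Step 5: The lower bound.* We may assume $\epsilon_0<1/7$. We build a support $S$ from the first $N$ slots, whose pulses $W=D\cap[N]$ supply the forced collisions. The later pulses $D'=D\setminus[N]$ are independent of $S$ and supply the chance collisions. Write $\ell=|S|$.

Suppose first that $\kappa\ge k^{-1/10}$. Take
$$N=\big\lfloor(1-k^{-1/5})\kappa k/p\big\rfloor,\qquad q=\lfloor1/\kappa\rfloor,\qquad S=W+\{0,\dots,q-1\}.$$
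Here $q\le k^{1/10}$ and $k^{19/10}/2\le\kappa k/p\le n$. So $N+q\le n$ and $S\subseteq[n]$.

By Chebyshev's inequality, $(1-o(1))\kappa k\le|W|\le\kappa k$ with high probability. The expected number of pairs in $W$ at distance less than $q$ is at most $Nqp^2=o(\kappa k)$. By Markov's inequality, with high probability $\ell=(1-o(1))q|W|=(1-o(1))\rho k$, and $\ell\le k$. Since $|W+S|\le q\binom{|W|+1}2$, we obtain
$$\frac{\Lambda(W,S)}\ell\ge\frac k2\big(\kappa-o(\lambda+\kappa)\big).\tag{11}$$
If instead $\kappa<k^{-1/10}$, take $N=0$ and $S=[k]$. Then $\kappa=o(\lambda+\kappa)$, and (11) is trivial.

In either case, condition on an outcome of the first $N$ slots for which (11) holds and $(1-o(1))\rho k\le\ell\le k$. For $v\in\mathbb Z$, the count $X_v=|D'\cap(v-S)|$ is binomial with at most $\ell$ trials, and $\Lambda(D',S)=\sum_v(X_v-1)_+$. For nonnegative integers $X$ we have $(X-1)_+\ge\binom X2-\binom X3$. As $S$ has diameter at most $N+k$,
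$$\mathbb E\Lambda(D',S)\ge\Big(1-\frac{kp}3\Big)\sum_v\mathbb E\binom{X_v}2\ge\Big(1-\frac{kp}3\Big)(m-2N-k)\,p^2\binom\ell2 .$$
Each of $kp$, $N/m$, and $k/m$ is at most $2\epsilon_0$. The expectation is therefore at least $(1-7\epsilon_0)\lambda\binom\ell2$.

Switching on slot $u>N$ increases $\Lambda(D',S)$ by
$$\Delta_u=\big|(u+S)\cap\big((D'\setminus\{u\})+S\big)\big|.$$
We have $\Delta_u\le\ell$ and $\mathbb E\Delta_u\le\ell^2p$. The Efron–Stein inequality gives
$$\operatorname{Var}\Lambda(D',S)\le p\sum_u\mathbb E\Delta_u^2\le\lambda\ell^3 .$$
The standard deviation is $o(\ell k(\lambda+\kappa))$, because $k(\lambda+\kappa)\to\infty$. Thus, with high probability,
$$\frac{\Lambda(D',S)}\ell\ge\frac k2\big((\rho-7\epsilon_0)\lambda-o(\lambda+\kappa)\big).$$
Add (11), use superadditivity, and divide by $d=(1+o(1))mp$. This gives the lower bound. $\square$

## IV. ACQUISITION TIMES

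We now translate Theorem 1 into the parameters of [3]. For $p=2\beta\epsilon/k$, define
$$m_\infty=\frac{k^2}{4\beta(1-\beta)\epsilon^2},\qquad m_*=\min\left\{m_\infty,\ \frac n{2(1-\beta)\epsilon}\right\}.$$
Note that $m_*=m_\infty$ exactly when $np\ge k$.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$ and $\beta,\delta\in(0,1)$. Let $p=2\beta\epsilon/k$ and $n\ge k$, and suppose that $k\to\infty$ and $mp\to\infty$. Each of the following holds with high probability.*

*(a) If $m\ge(1+\delta)m_\infty$, then $A\in\mathcal E(k,\epsilon)$. If $n\ge k^{1.96}$, it is enough that $m\ge(1+\delta)m_*$.*

*(b) If $m\le(1-\beta)m_*/3$, then $A\notin\mathcal E(k,\epsilon)$.*

*(c) Suppose that $\epsilon$ is sufficiently small in terms of $\beta$ and $\delta$, that $n\ge k^{1.96}$, and that either $np\ge k$ or $np=o(k)$. If $m\le(1-\delta)m_*$, then $A\notin\mathcal E(k,\epsilon)$.*

*Proof.* Substitution gives
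$$\epsilon_0=\beta\epsilon+(1-\beta)\epsilon\,m_*/m .$$
If $n\ge k^{1.96}$, then $\kappa\ge k^{-1/20}$ for large $k$. The second claim in (a) therefore follows from Theorem 1. For the first claim, increase $n$ until $np\ge k$, which cannot decrease the defect.

In (b), both $k/(2mp)$ and $n/(2m)$ are at least $3\epsilon$. Also $1/(2\lceil m/n\rceil)\ge\min\{1/2,n/(4m)\}$. With high probability $d=(1+o(1))mp\to\infty$, and then (2) gives
$$\epsilon_k(A)\ge\min\{1/2,3\epsilon/2\}-o(1)>\epsilon.$$

In (c), part (b) lets us assume $m>(1-\beta)m_*/3$. Then $(1+(1-\beta)\delta)\epsilon\le\epsilon_0\le4\epsilon$, and $\rho\to1$. For small $\epsilon$, Theorem 1 gives
$$\epsilon_k(A)\ge(1-28\epsilon-o(1))\big(1+(1-\beta)\delta\big)\epsilon>\epsilon.\qquad\square$$

For spectra with fewer than $k^{1.96}$ bins, a spectral estimate comes within logarithmic factors of (b). It uses the standard embedding of a Toeplitz matrix in a circulant matrix; see [17] for related norm estimates.

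**Theorem 2.** *Suppose that $m\to\infty$, $k\le n\le m$, and $np\ge\log m$. Then, with high probability,*
$$\epsilon_k(A)\le(1+o(1))\left(\frac{kp}2+36\sqrt{\frac nm}\,\log m\right).$$

*Proof.* We may assume $kp\le2$, since the defect is at most $1$. We use Freedman's inequality [18]. If a martingale starts at zero, has increments bounded by $K$, and has total conditional variance at most $V$, then its final value exceeds $\sqrt{2V\tau}+K\tau$ in absolute value with probability at most $2e^{-\tau}$. We apply this $O(m^2)$ times with $\tau=3L$, so all the resulting bounds hold together with high probability.

Put $\xi_u=a_u-p$ for $u\in[m]$ and $\xi_u=0$ otherwise. For $1\le z<n$,
$$r(z)=(m-z)p^2+p\sum_{u\le m-z}\xi_u+p\sum_{u>z}\xi_u+b(z),\qquad b(z)=\sum_u\xi_u\xi_{u-z}.$$
Each of the two linear sums is at most $6\sqrt{mpL}$.

The $n\times n$ matrix with zero diagonal and off-diagonal entries $b(|s-s'|)$ is a principal submatrix of a symmetric circulant of order $2n$. The eigenvalues of that circulant are $2Z_j$ for $0\le j<2n$, where
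$$Z_j=\sum_{u=1}^m\xi_u\phi_{u,j},\qquad \phi_{u,j}=\sum_{z=1}^{n-1}\xi_{u-z}\cos(\pi jz/n).$$
All the $|\phi_{u,j}|$ are at most $H=6\sqrt{npL}$ with high probability. Replace $\phi_{u,j}$ by zero whenever it violates this bound. Since $\phi_{u,j}$ depends only on slots before $u$, the modified sum is a martingale with $K=H$ and $V=mpH^2$. Hence, with high probability, $|Z_j|\le6H\sqrt{mpL}=36Lp\sqrt{nm}$ for all $j$.

Every $S$ with $1\le|S|\le k$ then satisfies
$$\frac{Q(S)}{mp|S|}\le\frac{kp}2+6kp\sqrt{\frac L{mp}}+36L\sqrt{\frac nm}.$$
The middle term is at most $12\sqrt{n/m}$, which is negligible next to the last. The claim follows from (1) and $d=(1+o(1))mp$. $\square$

In the setting of Corollary 1, suppose that $n\ge k\log^2k$. Then $m\ge Cn\log^2n$ suffices for expansion, for a suitable $C=C(\epsilon,\beta)$. This follows from Theorem 2 if $m\le k^3$, and from Corollary 1(a) otherwise. Together with Corollary 1(a) and (b), it places the required length between constant multiples of $\min\{k^2,n\}$ and $\min\{k^2,n\log^2n\}$.

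Finally, we compare random and designed patterns. A Golomb ruler has $r(z)\le1$ for $z\ne0$, so its defect is at most $(k-1)/(2d)$ by (1). Rulers with $d$ marks and length $(1+o(1))d^2$ exist [8]. They give expanders with $m=(1+o(1))k^2/(4\epsilon^2)$. For long spectra and small $\epsilon$ this is asymptotically best possible, apart from patterns with at most one pulse, which expand trivially. The proof combines (2) with an average over a window, in the spirit of Erdős and Turán [19].

**Proposition 1.** *Let $a\in\{0,1\}^m$ be any pattern with $d\ge2$. Suppose that $k\ge2$, $0<\epsilon<1/4$, and $n\ge\max\{m,k^2/\epsilon\}$. If $A\in\mathcal E(k,\epsilon)$, then, for an absolute constant $C$,*
$$m\ge\big(1-C(\epsilon+1/k)\big)\frac{k^2}{4\epsilon^2}.$$

*Proof.* Put $\eta=\epsilon+1/k$. We may assume $\eta\le1/8$. Since $n\ge m$ and $(d-1)/(2d)\ge1/4>\epsilon$, the bound (2) forces $d\ge(k-1)/(2\epsilon)$.

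Let $N=\lceil k^2/\epsilon\rceil$, and let $S$ be the set of values of $k$ independent uniform samples from $[N]$. Then $\mathbb E|S|\ge k-\epsilon/2$. The numbers $\nu(v)=|D\cap(v-[N])|$ are supported on $[m+N]$ and sum to $dN$. By concavity,
$$\mathbb E|D+S|=\sum_v\Big(1-\big(1-\nu(v)/N\big)^k\Big)\le dk\,g(\gamma),$$
where
$$\gamma=\frac{dk}{m+N},\qquad g(y)=\frac1k\sum_{j=0}^{k-1}(1-y/k)^j .$$
Expansion therefore implies $g(\gamma)\ge1-\epsilon(1+\eta)$.

On $[0,k]$, the function $g$ is decreasing and satisfies $g(y)\le1-\frac y2\big(1-\frac1k-\frac y3\big)$. At $y_0=2\epsilon(1+4\eta)$ this gives
$$g(y_0)\le1-\epsilon(1+4\eta)(1-\eta)<1-\epsilon(1+\eta).$$
Hence $\gamma<y_0$, so $m+N>k(k-1)/\big(4\epsilon^2(1+4\eta)\big)$. Subtracting $N\le2k^2/\epsilon$ completes the proof. $\square$

## V. DISCUSSION

The two terms of $\epsilon_0$ have a simple interpretation. Two ion species with nearby flight times collide at the detector about $mp^2$ times by chance. If the occupied bins copy a stretch of the pulse pattern, every pair of species collides once more. Theorem 1 says that, to leading order, no support of size $k$ does worse than this on average over its pairs.

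The first effect gives the upper limit on the pulse rate found in [3]. The second gives a lower limit, which the statement in [3] does not impose but which is needed. By (2), if $n\ge m$ and $\epsilon<1/4$, no pattern with $2\le d<(k-1)/(2\epsilon)$ is an expander. For long spectra the two effects balance at $p=1/\sqrt m$, where $\epsilon_0=k/\sqrt m$. This corresponds to $\beta=1/2$, $p=\epsilon/k$, and $m_\infty=k^2/\epsilon^2$, which is four times the leading term in Proposition 1.

The error terms in Theorem 1 decay slowly. For moderate $k$, Step 1 alone gives $\epsilon_k(A)\le(k-1)R/(2d)$ with probability at least $1-5m^{-2}$, for every $n$ and every $m\ge3$. With $p=2\beta\epsilon/k$ and fixed $\beta$, this makes a length of order $k^2\epsilon^{-2}\log(k/\epsilon)$ sufficient for all $k\ge2$.

Some gaps remain. For fixed $\epsilon$ and $\beta$, the threshold in Corollary 1(c) is determined only up to a factor $1+O_\beta(\epsilon)$. An exact value would require control of collisions among three or more species. For $n<k^{1.96}$, we do not know whether the logarithmic factor in Theorem 2 can be removed. Finally, our lower bounds concern expansion, which is only a sufficient condition for sparse recovery. They leave open recovery from shorter patterns by other arguments.
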